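# Consistency and Cautious Fictitious Play: A Short Proof

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, D83

Keywords: learning, games, universal consistency, fictitious play

**Abstract:** Fudenberg and Levine showed that exponential fictitious play is approximately universally consistent, and that with two outcomes so is every smooth approximate best response to the historical frequency. We derive both statements from one telescoping sum, applied to a sum of exponentials in the first case and to a square in the second. The proof uses only elementary calculus and Markov's inequality. It needs no continuous time approximation, regret bound, approachability theorem or law of large numbers. With two outcomes it also shows that continuity can replace smoothness.

## 1. Introduction

A learning rule is universally consistent if, whatever the environment does, the rule earns about as much as a best response to the empirical distribution of outcomes. The main theorem of Fudenberg and Levine (1995), their Proposition 3.1, gives two kinds of rules with this property. Part (a) concerns rules that weight each action exponentially in its historical payoff. Part (b) says that with only two outcomes the functional form is irrelevant: any smooth rule that is nearly a best response will do. Their proof passes to a differential equation and takes four lemmas and two appendices. This paper gives a short proof of both parts.

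Later work has approached part (a) in three ways. The first treats the rule as a best response in a perturbed problem, as in Fudenberg and Levine (1999) and, using differential inclusions, Benaïm, Hofbauer and Sorin (2006). The second, due to Hart and Mas-Colell (2001), deduces the result from a generalization of Blackwell's (1956) approachability theorem.

The third gives the shortest proofs we know. It regards the rule as the exponential weights algorithm with learning rate $\kappa/t$; see Cesa-Bianchi and Lugosi (2006, Chapters 2 and 4), Chernov (2010), and Kwon and Mertikopoulos (2014). These proofs combine three ingredients: a one-period estimate such as Hoeffding's lemma or the strong convexity of entropy, a comparison between successive learning rates, and a martingale inequality that converts expected payoffs into realized ones.

None of these results covers part (b), where the rule need not maximize anything or even be monotone. We know of no earlier proof of that part except the original one.

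Our proof uses none of the three ingredients. We look for a function of the empirical frequency and the realized average payoff that is large when the agent has done badly, but whose tangent plane is always small at the expected next observation. A telescoping sum shows that such a function has a small expectation. For part (a), checking the tangent condition comes down to $1-r\le e^{-r}$. For part (b), it comes down to completing a square and estimating one integral.

The method has clear antecedents. Expanding a potential along a running average is the basic step of Blackwell (1956) and Hart and Mas-Colell (2001), and Lemma 3.2 below is a bare version of that step. The exponential potential, and the cancellation known as the Blackwell condition, are standard; see Cesa-Bianchi and Lugosi (2003). Luo and Schapire (2014, Section 3.4) avoid concentration inequalities by applying a potential to realized regrets, as we do, although their exponential rule has a constant learning rate tuned to the horizon. The idea of integrating the rule when there are two outcomes is Fudenberg and Levine's. Our contribution is to observe that two fixed, explicit functions reduce the whole theorem to the bare step, and to replace Fudenberg and Levine's Appendix B by the short Lemma 3.3.

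## 2. The Model

In each period $t=1,2,\ldots$ an agent takes an action $a_t$ in a finite set $A$, observes an outcome $y_t$ in a finite set $Y$, and receives $u(a_t,y_t)$. We identify actions and outcomes with point masses in $\Delta(A)$ and $\Delta(Y)$, and extend $u$ bilinearly. Set $V(\gamma)=\max_a u(a,\gamma)$. A mixed action $\alpha$ is an *$\varepsilon$-best response* to $\gamma$ if $u(\alpha,\gamma)\ge V(\gamma)-\varepsilon$.

A *behavior rule* maps histories $(a_1,y_1,\ldots,a_t,y_t)$ to $\Delta(A)$, and an *environment* maps them to $\Delta(Y)$. Given the history, the next action and outcome are drawn independently from these two distributions. Let $\gamma_t$ be the empirical distribution of the first $t$ outcomes, and let $U_t$ be the average of the first $t$ realized payoffs. A rule is *stationary* if it plays $\alpha(\gamma_t)$ in period $t+1$, for a fixed map $\alpha:\Delta(Y)\to\Delta(A)$. Its play in the first period is arbitrary.

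**Definition 2.1:** A behavior rule is *$\varepsilon$-universally consistent* if there is a $\bar T$ such that, in every environment and for every $T\ge\bar T$,

$$\Pr\big[V(\gamma_T)-U_T>\varepsilon\big]\le\varepsilon .$$

We take payoffs to lie in $[0,1]$. This is without loss of generality, since we can write $u=k+M\tilde u$ with $M\ge1$ and $0\le\tilde u\le1$. A rule that is $(\varepsilon/M)$-universally consistent for $\tilde u$ is $\varepsilon$-universally consistent for $u$, and the change of units only rescales the parameters of the rules defined below.

The *state* is $x_t=(\gamma_t,U_t)$. It lies in the compact convex set $X=\Delta(Y)\times[0,1]$, and it is the average of the first $t$ *observations* $z_s=(y_s,u(a_s,y_s))\in X$. The *regret* at a state $(\gamma,U)$ is $V(\gamma)-U$.

## 3. Cautious Fictitious Play

A stationary rule is an *$\varepsilon$-cautious fictitious play* if $\alpha$ is twice continuously differentiable and $\alpha(\gamma)$ is an $\varepsilon$-best response to $\gamma$ for every $\gamma$. Given weights $w_a>0$, the *$\kappa$-exponential fictitious play* is the stationary rule

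$$\alpha(\gamma)[a]=\frac{w_a\exp(\kappa u(a,\gamma))}{\sum_b w_b\exp(\kappa u(b,\gamma))}.$$

Scaling the weights does not change the rule, so we let them sum to one and write $\underline w$ for the smallest. Definition 2.1 weakens as the tolerance grows, so it is enough to consider tolerances of at most one. The following is then Fudenberg and Levine's theorem, with explicit constants.

**Proposition 3.1:** Let $0<\varepsilon'\le1$.

(a) For any weights, $\kappa$-exponential fictitious play is $\varepsilon'$-universally consistent whenever $\kappa>\dfrac1{\varepsilon'}\log\dfrac1{\varepsilon'\underline w}$.

(b) If there are two outcomes and $0<\varepsilon<(\varepsilon')^3/36$, then every $\varepsilon$-cautious fictitious play is $\varepsilon'$-universally consistent. This remains true if $\alpha$ is only continuous.

Both parts rest on one criterion. For a continuously differentiable function $\Phi:\mathbb R^Y\times\mathbb R\to[0,\infty)$, denote its tangent at $x$ by

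$$L_x(z)=\Phi(x)+\nabla\Phi(x)\cdot(z-x).$$

We write $o(1)$ for a term whose absolute value is bounded by a deterministic sequence that tends to zero and does not depend on the environment.

**Lemma 3.2:** Let $\alpha$ be a stationary rule, and suppose that

$$L_x\big(y,u(\alpha(\gamma),y)\big)\le c\qquad\text{for all }x=(\gamma,U)\in X\text{ and }y\in Y. \tag{3.1}$$

Suppose also that $\Phi\ge m>0$ at every state with regret greater than $\varepsilon'$. If $c/m<\varepsilon'$, then $\alpha$ is $\varepsilon'$-universally consistent.

*Proof:* We have $x_{t+1}-x_t=(z_{t+1}-x_t)/(t+1)$, and $\nabla\Phi$ is uniformly continuous on $X$. So the mean value theorem gives

$$(t+1)\Phi(x_{t+1})-t\,\Phi(x_t)=\Phi(x_t)+(t+1)\big[\Phi(x_{t+1})-\Phi(x_t)\big]=L_{x_t}(z_{t+1})+o(1). \tag{3.2}$$

Given the first $t$ periods and $y_{t+1}=y$, the mean of $z_{t+1}$ is $(y,u(\alpha(\gamma_t),y))$. Since $L_{x_t}$ is affine, (3.1) shows that the conditional mean of $L_{x_t}(z_{t+1})$ is at most $c$. Take expectations in (3.2), sum over $1\le t<T$, and divide by $T$ to obtain $E\,\Phi(x_T)\le c+o(1)$. By Markov's inequality, the regret at date $T$ exceeds $\varepsilon'$ with probability at most $c/m+o(1)$. This is less than $\varepsilon'$ beyond a date that does not depend on the environment. ❑

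Part (a) needs nothing further. For part (b), let $Y=\{0,1\}$ and identify $\gamma$ with the probability $p$ of outcome 1. Each $u(a,p)$ is affine in $p$ with slope in $[-1,1]$. We extend these affine functions to all real $p$, so that their maximum $V$ has Lipschitz constant 1 on $\mathbb R$. For a continuous rule $\alpha$, define

$$g(p)=u(\alpha(p),1)-u(\alpha(p),0),\qquad F(p)=V(0)+\int_0^p g(q)\,dq .$$

Outside $[0,1]$ we hold $g$ at its endpoint values, so $F$ is continuously differentiable on $\mathbb R$.

**Lemma 3.3:** Let $\varepsilon>0$. If $\alpha(p)$ is an $\varepsilon$-best response to $p$ for all $p\in[0,1]$, then $|F-V|\le2\sqrt\varepsilon$ on $[0,1]$.

*Proof:* For $q\in[0,1]$ and any real $s$,

$$V(q+s)\ge u(\alpha(q),q+s)\ge V(q)-\varepsilon+s\,g(q).$$

Integrating over $q\in[0,p]$ gives

$$
\begin{aligned}
s\,[F(p)-V(0)]-\varepsilon&\le\int_0^p[V(q+s)-V(q)]\,dq\\
&=\int_0^s[V(q+p)-V(q)]\,dq\;\le\; s\,[V(p)-V(0)]+s^2 .
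\end{aligned}
$$

The equality holds because both sides are $\int_0^{p+s}V-\int_0^pV-\int_0^sV$. The last step holds because the integrand is within $2|q|$ of $V(p)-V(0)$. Thus $s\,[F(p)-V(p)]\le\varepsilon+s^2$. Now take $s=\pm\sqrt\varepsilon$. ❑

*Proof of Proposition 3.1:* (a) For each action $b$ define the linear function $r_b(\gamma,U)=\kappa\,[u(b,\gamma)-U]$, and set

$$\Phi(x)=\sum_b w_b\,e^{r_b(x)} .$$

Its tangent is

$$L_x(z)=\sum_b w_b\,e^{r_b(x)}\big(1-r_b(x)\big)+\sum_b w_b\,e^{r_b(x)}\,r_b(z). \tag{3.3}$$

The first sum is at most 1, since $1-r\le e^{-r}$. In the second, $w_be^{r_b(x)}=\Phi(x)\,\alpha(\gamma)[b]$ by the definition of the rule. At $z=(y,u(\alpha(\gamma),y))$ that sum is therefore

$$\kappa\,\Phi(x)\sum_b\alpha(\gamma)[b]\,\big[u(b,y)-u(\alpha(\gamma),y)\big]=0 .$$

So (3.1) holds with $c=1$. Where the regret exceeds $\varepsilon'$, some $r_b$ exceeds $\kappa\varepsilon'$, so we may take $m=\underline w\,e^{\kappa\varepsilon'}$. The condition on $\kappa$ says exactly that $c/m<\varepsilon'$, and Lemma 3.2 applies.

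(b) Set

$$\Phi(p,U)=\big(F(p)-U\big)^2 ,$$

and write $D=F(p)-U$ and $d=F(p)-u(\alpha(p),p)$. Since $u(\alpha(p),y)=u(\alpha(p),p)+g(p)(y-p)$, the left side of (3.1) is

$$D^2+2D\,\big[g(p)(y-p)-u(\alpha(p),y)+U\big]=D^2+2D(d-D)=d^2-(d-D)^2 .$$

By Lemma 3.3, $|d|\le2\sqrt\varepsilon+\varepsilon\le3\sqrt\varepsilon$, so (3.1) holds with $c=9\varepsilon$. Where the regret exceeds $\varepsilon'$, the same lemma gives $D>\varepsilon'-2\sqrt\varepsilon\ge\varepsilon'/2$, so we may take $m=(\varepsilon')^2/4$. The condition on $\varepsilon$ says exactly that $c/m<\varepsilon'$, and Lemma 3.2 applies. ❑

It is worth noting where the form of the rule entered. In both parts $\Phi$ was chosen so that the left side of (3.1) does not depend on $y$, which leaves the environment with nothing to exploit. This is the counterpart of path independence in the original proof. With two outcomes, such a $\Phi$ is available for any continuous rule, because a continuous function of one variable has an antiderivative. With exponential weights it is available because $e^{-\kappa U}$ is a common factor of the terms of $\Phi$. Although the agent pays no attention to his realized payoff, he plays each action in proportion to its term in $\Phi$, and this makes the second sum in (3.3) vanish.

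## 4. Almost Sure Consistency

The proof of the theorem is complete. Later authors, such as Benaïm and Faure (2013), state consistency as an almost sure property. That version follows from the same calculation and one standard fact: the averages of a uniformly bounded martingale difference sequence converge to zero almost surely (see Azuma (1967)).

**Proposition 4.1:** In every environment, the following hold with probability one.

(a) Under $\kappa$-exponential fictitious play with $\kappa>0$,
$$\limsup_{T\to\infty}\,[V(\gamma_T)-U_T]\le\frac1\kappa\log\frac1{\underline w}.$$

(b) With two outcomes and $0<\varepsilon\le1$, under any continuous stationary rule that always plays an $\varepsilon$-best response,
$$\limsup_{T\to\infty}\,|V(\gamma_T)-U_T|\le5\sqrt\varepsilon .$$

*Proof:* Take $\Phi$ and $c$ as in the proof of Proposition 3.1. The verification of (3.1) there is valid for every $\kappa>0$ and every $0<\varepsilon\le1$. The variables $L_{x_t}(z_{t+1})$ are uniformly bounded, and their means given the first $t$ periods are at most $c$. Subtracting these means leaves a bounded martingale difference sequence, so averaging (3.2) gives $\limsup_T\Phi(x_T)\le c$ almost surely.

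In case (a), $c=1$ and $\Phi(x_T)\ge\underline w\exp(\kappa[V(\gamma_T)-U_T])$. In case (b), $c=9\varepsilon$, and $|V(\gamma_T)-U_T|\le\sqrt{\Phi(x_T)}+2\sqrt\varepsilon$ by Lemma 3.3. ❑
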